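# A Short Proof of Efficient Approximation for the Colonel Blotto Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Colonel Blotto game, each of $\ell$ colonels divides at most $n$ troops among $k$ weighted battles, and each battle goes to the largest force. Beaglehole (2022) gave efficient algorithms for an approximate Nash equilibrium when $\ell=2$ and an approximate coarse correlated equilibrium for every $\ell$. That proof and its later simplification both construct a sampler for multiplicative weights over the exponentially many allocations, and then quote a high-probability regret theorem.

We prove both results without either step. Our algorithm draws independently from explicit lists of at most $n+1$ weights. The expected total weight never changes, and Markov's inequality and a telescoping sum turn this fact into the equilibrium guarantee. The proof is self-contained and improves the original runtime to $O(\ell k^5w_{\max}^2n^2\epsilon^{-2}\ln(\ell(n+k)))$, where $w_{\max}$ is the largest battle weight.

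## 1 Introduction

Many competitions require a fixed budget to be spread over several contests at once. The standard model is the Colonel Blotto game, which dates to 1921 (Borel, 1953). A colonel with $n$ troops and $k$ battles has $\binom{n+k-1}{k-1}$ allocations, so an efficient algorithm cannot list them.

Ahmadinejad et al. (2019) solved the two-player game exactly in polynomial time, although the polynomial has high degree. Beaglehole (2022, Theorem 4.2) showed that an $O(\epsilon)$-approximate Nash equilibrium (NE) can be found, with high constant probability, in time

$$O\big(k^8\epsilon^{-4}w_{\max}^5n^2\ln^2(n+k)\big).\tag{1}$$

Theorem 4.4 of that paper is the companion result for coarse correlated equilibria (CCE) with any number of players.

### Our Contribution

We give one short proof of both theorems, with smaller runtimes. The idea is to have each colonel write a complete *plan* in every round. For every battle and every number of troops she might have left, the plan says how many to commit. Its entries are drawn independently, and the weight of each possible entry is updated by comparing it with the entry that was drawn.

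The analysis consists of two observations.

1. The drawn entry is, in expectation, exactly as good as the weighted average of the possible entries. So the expected total weight is constant, and no entry is likely to accumulate a large advantage.
2. Along any allocation, the advantages sum to the gain from deviating to that allocation.

The proof never needs to identify the distribution of the allocation that is played. Its only outside tools are Markov's inequality and the bound $\ln(1+z)\ge z-z^2$ for $|z|\le 1/2$.

## 2 Related Work

Beaglehole (2022) runs multiplicative weights update (MWU) over all allocations. To sample from it, that paper counts allocations by cumulative loss, draws a loss, and then draws a uniform allocation with that loss. The simplest earlier proof of both theorems that we know is in Beaglehole et al. (2023, Section 1.2.1). It factors the MWU distribution over battles, computes its partition functions by dynamic programming, and samples from the resulting conditional distributions. Compare the path kernels of Takimoto & Warmuth (2003). Both proofs rely on the regret theorem for MWU and on a concentration bound that transfers it to sampled play (Cesa-Bianchi & Lugosi, 2006, Lemma 4.1).

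Other approaches treat two players. Behnezhad et al. (2017) represent allocations as paths in a layered graph, whose vertices are the positions we use below. Closest to our algorithm, Afiouni et al. (2025) place a regret minimizer at each vertex of this graph. They pass to a payoff-equivalent game on flow polytopes and use general constructions of regret minimizers there. Cox et al. (2015) solve Blotto-type games by combining linear optimization over allocations with an auxiliary saddle-point problem. Bichler & Ghosh (2026) solve the continuous game approximately, using auxiliary marginals, penalties and a knapsack routine.

Our ingredients have the following origins.

- Splitting regret among decision points is the principle of counterfactual regret minimization (CFR; Zinkevich et al., 2007) and of online learning in Markov decision processes (Even-Dar et al., 2009). Our identity (3) is a deterministic case of the performance difference lemma (Kakade & Langford, 2002).
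- Drawing a pure plan in each round is the idea of Pure CFR, due to Tammelin and presented by Gibson (2014).
- The linear weight update is Prod (Cesa-Bianchi et al., 2007). Gaillard et al. (2014) apply it to excess losses and analyze it through conservation of total weight.
- Luo & Schapire (2014, Section 3.4) avoid concentration inequalities by measuring regret against the sampled action inside the potential.

What we contribute is the combination of these ideas into a direct proof of the Blotto theorems, which to our knowledge has not appeared before.

## 3 Preliminaries

### Game Formulation

We study the discrete game defined in Beaglehole (2022). There are $\ell\ge2$ players and $k$ battles, with positive integer weights $w_1,\dots,w_k$. Player $i$ has $a_i\ge1$ troops. An *allocation* for her is a vector $y\in\mathbb Z_{\ge0}^k$ with $\sum_j y(j)=a_i$, and a *profile* $x=(x_1,\dots,x_\ell)$ lists one allocation per player. The weight of each battle goes to the player who sends the most troops there, with ties going to the smallest index.

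Let $x_{-i}$ denote the allocations of the opponents of player $i$. Let $g_{ij}(m;x_{-i})\in\{0,w_j\}$ be what she earns against them by sending $m$ troops to battle $j$. Her reward for playing $y$ is

$$u_i(y,x_{-i})=\sum_{j=1}^k g_{ij}\big(y(j);x_{-i}\big).$$

### Notation

Write $u_i(x)=u_i(x_i,x_{-i})$, $n=\max_i a_i$, $w_{\max}=\max_j w_j$ and $W=\sum_jw_j\le kw_{\max}$. At every profile the rewards sum to $W$. We assume $0<\epsilon\le W$, since no deviation can gain more than $W$. The failure probability is $\delta\in(0,1)$.

As in the earlier proofs, arithmetic operations have unit cost, and a draw from an explicit list of $d$ weights costs $O(d)$. Section 6 shows that short integers suffice.

## 4 Main Algorithm

We first state the two guarantees.

**Definition 4.1.** A distribution $\mu$ over profiles is an *$\epsilon$-approximate CCE* if

$$\mathbb E_{x\sim\mu}\big[u_i(y,x_{-i})-u_i(x)\big]\le\epsilon$$

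for every player $i$ and every allocation $y$ of that player. It is an *$\epsilon$-approximate NE* if, in addition, the players' allocations are independent under $\mu$.

**Theorem 4.2 (Two players).** An $\epsilon$-approximate NE of the two-player Colonel Blotto game can be computed, with probability at least $1-\delta$, in time

$$O\big(k^5w_{\max}^2n^2\epsilon^{-2}\ln((n+k)/\delta)\big).$$

**Theorem 4.3 (Any number of players).** An $\epsilon$-approximate CCE of the $\ell$-player Colonel Blotto game can be computed, with probability at least $1-\delta$, in time

$$O\big(\ell k^5w_{\max}^2n^2\epsilon^{-2}\ln(\ell(n+k)/\delta)\big).$$

The algorithm lets each player deal out her troops one battle at a time.

**Definition 4.4 (Plans).** A *position* is a triple $s=(i,j,r)$ with $1\le i\le\ell$, $1\le j\le k$ and $0\le r\le a_i$. It means that player $i$ reaches battle $j$ with $r$ troops left. The *moves* at $s$ are the troop counts $m=0,\dots,r$ if $j<k$, and only $m=r$ if $j=k$. Move $m$ leads to $(i,j+1,r-m)$.

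A *plan* $\sigma$ chooses a move $\sigma(s)$ at every position. It determines a profile $x$, in which $x_i$ lists the moves made by following $\sigma$ from $(i,1,a_i)$.

There are at most $N=\ell k(n+1)^2$ pairs $(s,m)$ of a position and a move.

Given a plan with profile $x$, let $V(s)$ be what player $i$ earns in battles $j,\dots,k$ against $x_{-i}$ by following the plan from $s=(i,j,r)$. Let $Q(s,m)$ be what she earns there if she first makes move $m$ and then follows the plan. Thus $V(i,k+1,0)=0$ and

$$Q(s,m)=g_{ij}(m;x_{-i})+V(i,j+1,r-m),\qquad V(s)=Q(s,\sigma(s)).\tag{2}$$

Both quantities lie in $[0,W]$, so the *advantage*

$$A(s,m)=\frac{Q(s,m)-V(s)}{W}$$

lies in $[-1,1]$.

> **Algorithm 1: Learning from Random Plans**
>
> Set $\eta=\epsilon/(2kW)$ and $T=\lceil\eta^{-2}\ln(N/\delta)\rceil$. Give every pair the weight $\lambda(s,m)=1$.
>
> For $t=1,\dots,T$:
>
> 1. Independently at every position $s$, draw a move $\sigma(s)$ with probabilities proportional to $\lambda(s,\cdot)$.
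> 2. Compute the profile $x^t$ and the advantages $A_t$ of this plan.
> 3. Multiply every weight $\lambda(s,m)$ by $1+\eta A_t(s,m)$.
>
> Return the uniform distribution on the list $x^1,\dots,x^T$.

Since $\eta\le1/2$, the weights stay positive.

### 4.1 The Update and its Correctness

**Lemma 4.5 (Correctness).** With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-approximate CCE.

*Proof.* **The expected total weight is constant.** Fix a round and a position $s=(i,j,r)$. Condition on all earlier rounds and on this round's draws at all positions other than $s$. This fixes the current weights, the opposing allocations $x_{-i}$, and the plan of player $i$ at later battles. It therefore fixes every $Q(s,m)$. The move $\sigma(s)$ is still distributed in proportion to $\lambda(s,\cdot)$, so

$$\mathbb E\,V(s)=\frac{\sum_m\lambda(s,m)Q(s,m)}{\sum_m\lambda(s,m)},\qquad\text{that is,}\qquad \mathbb E\sum_m\lambda(s,m)A(s,m)=0.$$

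Hence Step 3 does not change the expected sum of all the weights, which starts at no more than $N$.

**No move accumulates a large advantage.** By Markov's inequality, with probability at least $1-\delta$ the final weights sum to at most $N/\delta$. Assume this event. The final weight of each pair $(s,m)$ is then at most $N/\delta$, so

$$\eta\sum_{t=1}^TA_t(s,m)-\eta^2T\;\le\;\ln\prod_{t=1}^T\big(1+\eta A_t(s,m)\big)\;\le\;\ln\frac N\delta\;\le\;\eta^2T.$$

The first inequality uses $\ln(1+z)\ge z-z^2$ and $|A_t|\le1$. Thus every pair has average advantage $\frac1T\sum_tA_t(s,m)\le2\eta$.

**Advantages telescope.** Let $y$ be any allocation of player $i$. Put $s_j=\big(i,\,j,\,\sum_{h\ge j}y(h)\big)$ for $1\le j\le k+1$, so that $y(j)$ is a move from $s_j$ to $s_{j+1}$. Write $V_t$ for the values in round $t$. Then $V_t(s_1)=u_i(x^t)$ and $V_t(s_{k+1})=0$, so (2) gives

$$
\begin{aligned}
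W\sum_{j=1}^kA_t\big(s_j,y(j)\big)&=\sum_{j=1}^k\Big[g_{ij}\big(y(j);x^t_{-i}\big)+V_t(s_{j+1})-V_t(s_j)\Big]\\
&=u_i(y,x^t_{-i})-u_i(x^t).
\end{aligned}\tag{3}
$$

The pairs $(s_j,y(j))$ do not depend on $t$. Averaging (3) over $t$ therefore bounds the expected gain from deviating to $y$ by $W\cdot k\cdot2\eta=\epsilon$. ∎

## 5 Runtime Analysis

*Proof of Theorem 4.3.* By Lemma 4.5, it remains to count operations. Drawing a plan, reading off its profile and updating the weights take time $O(N)$. In time $O(\ell k)$ we find the two highest-ranked players in every battle, after which any $g_{ij}(m;x_{-i})$ takes constant time. Evaluating (2) in the order $j=k,\dots,1$ then takes constant time per pair. The total is

$$O(NT)=O\big(\ell kn^2\cdot k^2W^2\epsilon^{-2}\ln(N/\delta)\big),$$

and $W\le kw_{\max}$ gives the stated bound. ∎

*Proof of Theorem 4.2.* We use the usual passage from a CCE to an NE in a constant-sum game. Compute an $(\epsilon/2)$-approximate CCE $\mu$ by Theorem 4.3, and return its marginals $\mu_1,\mu_2$. Put $v=\mathbb E_\mu u_1$, and extend $u_1$ to independent mixed strategies by taking expectations. Since $u_2=W-u_1$, the CCE inequalities say that

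$$u_1(y,\mu_2)\le v+\epsilon/2\qquad\text{and}\qquad u_1(\mu_1,z)\ge v-\epsilon/2$$

for all allocations $y$ of player 1 and $z$ of player 2. Averaging over $y\sim\mu_1$ and $z\sim\mu_2$ shows that $u_1(\mu_1,\mu_2)$ is within $\epsilon/2$ of $v$. So neither player gains more than $\epsilon$ by deviating from $\mu_1\times\mu_2$. ∎

**Remark 5.1 (The original bounds follow).** Fix $\delta$. The bound (1) is the bound of Theorem 4.2 multiplied by $k^3w_{\max}^3\epsilon^{-2}\ln(n+k)$. This factor is $\Omega(1)$ because $\epsilon\le kw_{\max}$.

The multiplayer bound in Theorem 4.4 of Beaglehole (2022) is $O(B_1+B_2)$, where

$$B_1=k^8\epsilon^{-4}w_{\max}^3n^2(n+k),\qquad B_2=\ell^4k^8\epsilon^{-2}w_{\max}n(n+k)\ln(n+k).$$

Since $n+k\ge\sqrt{n\ln(n+k)}$, we have

$$B_1+B_2\ge\sqrt{B_1B_2}\ge\ell^2k^8w_{\max}^2n^2\epsilon^{-3}\ln(n+k).$$

So the runtime of Theorem 4.3 is $O(B_1+B_2)$ for all $\epsilon\le1$, and indeed for all $\epsilon\le k^3$. Some upper limit on $\epsilon$ is implicit in the original statement, since $B_1+B_2\to0$ when $\epsilon$ and the battle weights are scaled up together. As in that paper, the output is an explicit list of polynomially many allocations.

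## 6 Discussion

The table compares the steps in the three proofs of these theorems.

| Step | Beaglehole (2022) | Beaglehole et al. (2023) | This paper |
|---|---|---|---|
| Table computed | Counts of allocations by loss | Partition functions | Rewards of one plan |
| Random draw | Two-phase sampler | Conditional sampler | Independent draws from lists |
| Proof that the draw has the MWU law | Needed | Needed | Not needed |
| Regret of sampled play | Quoted regret and concentration bounds | Quoted regret and concentration bounds | Proved in Lemma 4.5 |

In particular, the sampling theorem through which Beaglehole (2022) reaches the equilibrium results, Theorem 4.8 there, is neither used nor reproved.

### Runtime

Our aim is a simple proof, and faster algorithms exist. The partition-function method needs about $k$ times fewer rounds than ours. With further work, Beaglehole et al. (2023) also make the dependence on $n$ nearly linear, or polylogarithmic at the price of higher powers of the other parameters.

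### Precision

The algorithm does not depend on unit-cost arithmetic with long numbers. Round $1/\eta$ up to an integer and replace $N$ by $2N$ in the definition of $T$. Start every weight at $T$, and round it up to an integer after each update.

Rounding adds at most $N$ to the total weight per round, so the expected total never exceeds $2NT$. Each final weight is at least $T\prod_t(1+\eta A_t(s,m))$. Hence, with probability at least $1-\delta$, all these products are at most $2N/\delta$, and the rest of the proof is unchanged. By Markov's inequality and a union bound over rounds, all weights stay at most $2NT^2/\delta$ except with a further probability $\delta$. They then have $O(\log(NT/\delta))$ bits.

### Online Algorithm

A player needs only her own battle rewards $g_{ij}(\cdot\,;x^t_{-i})$ to run her part of Algorithm 1. Applied to her weights alone, the proof of Lemma 4.5 bounds her average regret by $\epsilon$ with probability at least $1-\delta$. This holds against arbitrary adaptive opponents, provided that their allocations in each round are independent of her draws in that round, given the past.

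### Tie-breaking

Lemma 4.5 uses only that rewards add over battles and that $0\le g_{ij}\le w_j$. It therefore covers any rule for dividing a tied battle, as well as real or player-specific battle values bounded by $w_j$. The runtime is unchanged whenever the $g_{ij}$ can be tabulated in time $O(N)$ per round, as they can when ties are split equally. Theorem 4.2 additionally needs the two rewards to have constant sum.
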